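# Stepsize limits of a successively relaxed primal-dual splitting algorithm with and without alternated inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Matsushita's alternated inertial primal-dual algorithm of forward-backward type in its printed form, where the dual step uses the primal iterate after relaxation. Let $\lambda$ be the relaxation parameter, $\alpha$ the inertial parameter, $\tau,\sigma$ the stepsizes, $L$ the coupling operator, and $\kappa=\lambda^2\tau\sigma\|L\|^2$. For $\lambda\ne1$, no stepsizes make the algorithm converge on all solvable monotone inclusions, contrary to the published theorem. Convex problems behave differently. For $\alpha=0$ and $1-1/\sqrt3\le\lambda<2$, the algorithm converges weakly on every convex problem with a primal-dual solution and no forward terms if and only if $\kappa<4/3$. In particular, the Arrow–Hurwicz method averaged with weight $1/2$ has the exact range $\tau\sigma\|L\|^2<16/3$ on this class. For $\alpha=0$ and every $\lambda\in(0,1]$, the condition $\kappa<1$ suffices, and a version of it allows cocoercive forward terms. Periodic orbits show that the constant $1$ cannot be increased uniformly in $\lambda$, and that no positive uniform constant exists when $\alpha>0$.

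*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K10, 90C25.

*Key words and phrases.* Primal-dual splitting, relaxation, alternated inertia, Arrow–Hurwicz method, weak convergence, periodic orbit.

## 1. Introduction

We consider primal-dual methods for monotone inclusions and convex problems involving a bounded linear operator $L$. The Chambolle–Pock algorithm [4] and its extensions by Condat [7] and Vũ [12] compute a primal resolvent, extrapolate it, and compute a dual resolvent. Relaxation with a parameter $\lambda$, if used, comes last. Matsushita [11, Algorithm 4.2] added alternated inertia to this scheme. His Theorem 4.3 asserts weak convergence for an interval of values of $\lambda$, under a condition that implies $\tau\sigma\|L\|^2<1$.

The algorithm printed in [11] differs from the Condat–Vũ scheme in a second way. It relaxes the primal variable first and passes the relaxed value to the dual step, as in successive over-relaxation. The difference is presumably unintended. It disappears for $\lambda=1$, the value used in the experiments of [11]. For other values it produces a natural method to which the proof in [11] does not apply.

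Without relaxation and inertia, the stepsize limit is known. Yan and Li [13] showed that the Chambolle–Pock algorithm converges on convex problems for $\tau\sigma\|L\|^2<4/3$, and that this is sharp. Banert, Upadhyaya and Giselsson [2] obtained the bound $4/(1+2\theta)$ in Hilbert spaces for extrapolation parameters $\theta>1/2$. The case $\theta=0$ is the Arrow–Hurwicz method, which can fail for arbitrarily small constant stepsizes [9]. The golden ratio algorithm [6] restores convergence by averaging the primal variable only. The method studied here has $\theta=2\lambda-1$ and relaxes both variables, so these results cover it only for $\lambda=1$.

Our aim is to determine how far the convergence statements for this method can be taken. Put $\kappa=\lambda^2\tau\sigma\|L\|^2$. For problems with a primal-dual solution and no forward terms, we prove the following.

1. If $\lambda\neq1$, the method diverges on a linear monotone inclusion, whatever the stepsizes and the inertial parameter $\alpha$.
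2. If $\alpha=0$ and $1-1/\sqrt3\le\lambda<2$, it converges weakly on all convex problems exactly when $\kappa<4/3$.
3. If $\alpha=0$ and $0<\lambda\le1$, it converges weakly on convex problems when $\kappa<1$. For each $\kappa>1$, it has periodic orbits once $\lambda$ is small enough.
4. For each $\alpha>0$ and each $\kappa>0$, it has periodic orbits on convex problems once $\lambda$ is small enough.

The convergence statement in item 3 extends to cocoercive forward terms. Thus, for $\alpha=0$, arbitrary stepsizes are admissible on convex problems if $\lambda$ is small enough. The key observation is that, for $\lambda\le1$, the resolvent outputs follow a Chambolle–Pock iteration with Bregman distances generated in part by the objective functions themselves.

Section 2 fixes notation. Section 3 states the algorithm and proves the convergence results. Section 4 constructs the examples. Section 5 lists what remains open.

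## 2. Preliminaries

All Hilbert spaces are real, and $\mathbb C$ is identified with the Euclidean plane. The resolvent of a maximally monotone operator $A$ is $J_A=(I+A)^{-1}$. A single-valued operator $C$ is *$\beta$-cocoercive* if $\langle Cx-Cy,x-y\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$. The normal cone operator of a closed convex set $X$ is $N_X$.

We write $\Gamma(\mathcal H)$ for the proper lower semicontinuous convex functions on $\mathcal H$. For $f\in\Gamma(\mathcal H)$, the Fenchel–Young inequality states that
$$\langle a,p\rangle\le f(p)+f^*(a),$$
with equality if and only if $a\in\partial f(p)$.

**Proposition 2.1** ([3, Lemma 2.47, Proposition 20.38, Corollary 25.5]).

(a) *Let $Z$ be a nonempty subset of a Hilbert space. If $\{\|z_k-z\|\}$ converges for every $z\in Z$ and every weak sequential cluster point of $\{z_k\}$ lies in $Z$, then $\{z_k\}$ converges weakly to a point of $Z$.*

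(b) *If $T$ is maximally monotone, $y_k\in Tu_k$, $u_k\rightharpoonup u$ and $y_k\to0$, then $0\in Tu$.*

(c) *The sum of a maximally monotone operator and an everywhere defined monotone Lipschitz operator is maximally monotone.*

## 3. The primal-dual algorithm and convergence results

**Problem 3.1.** Let $A$ be maximally monotone on $\mathcal H$, and let $C:\mathcal H\to\mathcal H$ be $\beta_0$-cocoercive. For $i=1,\dots,m$, let $B_i$ be maximally monotone on $\mathcal G_i$, let $D_i^{-1}:\mathcal G_i\to\mathcal G_i$ be $\beta_i$-cocoercive, and let $L_i:\mathcal H\to\mathcal G_i$ be bounded and linear. Find $(x,v_1,\dots,v_m)$ such that
$$0\in Ax+Cx+\sum_iL_i^*v_i,\qquad 0\in B_i^{-1}v_i+D_i^{-1}v_i-L_ix\quad(i=1,\dots,m).$$
We always assume that a solution exists.

We call $C$ and the $D_i^{-1}$ the *forward terms*. We call the problem *convex* if $A$ and all $B_i$ are subdifferentials of proper lower semicontinuous convex functions.

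**Algorithm 3.2** ([11, Algorithm 4.2]). Choose $\lambda,\tau,\sigma_i>0$, $\alpha\ge0$, and initial points with indices $0$ and $1$. Let $\alpha_k=\alpha$ for odd $k$ and $\alpha_k=0$ for even $k$. For $k\ge1$, set
$$\begin{cases}
\bar x_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad \bar v_{i,k}=v_{i,k}+\alpha_k(v_{i,k}-v_{i,k-1}),\\
p_k=J_{\tau A}\big(\bar x_k-\tau(\sum_iL_i^*\bar v_{i,k}+C\bar x_k)\big),\\
x_{k+1}=\bar x_k+\lambda(p_k-\bar x_k),\\
q_{i,k}=J_{\sigma_iB_i^{-1}}\big(\bar v_{i,k}+\sigma_i(L_i(2x_{k+1}-\bar x_k)-D_i^{-1}\bar v_{i,k})\big),\\
v_{i,k+1}=\bar v_{i,k}+\lambda(q_{i,k}-\bar v_{i,k}).
\end{cases}$$

Define
$$\kappa=\lambda^2\tau\Big\|\sum_i\sigma_iL_i^*L_i\Big\|,\qquad s=\frac{\tau}{2\beta_0},\qquad t=\max_{1\le i\le m}\frac{\sigma_i}{2\beta_i}.$$

### 3.1. Normalization

Divide the primal variable by $\sqrt\tau$ and the $i$-th dual variable by $\sqrt{\sigma_i}$, and pass to the product of the dual spaces. Problem 3.1 becomes
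$$0\in Ax+Cx+L^*v,\qquad 0\in Mv+Ev-Lx.$$
Here $L=(\sqrt{\tau\sigma_i}L_i)_i$. The symbols $A$ and $C$ now stand for $\sqrt\tau A(\sqrt\tau\,\cdot)$ and $\sqrt\tau C(\sqrt\tau\,\cdot)$. The operators $M$ and $E$ are obtained in the same way from the $B_i^{-1}$ and the $D_i^{-1}$. The cocoercivity constants of $C$ and $E$ are $1/(2s)$ and $1/(2t)$. In the convex case we write $A=\partial f$ and $M=\partial g$.

As observed in [10], alternated inertia amounts to alternating relaxation. From now on $z_k=(x_k,v_k)$ denotes the scaled *barred* point. It equals the scaled iterate of Algorithm 3.2 when $k$ is even or $\alpha=0$. With $u_k=(p_k,q_k)$, we have
$$\begin{aligned}
p_k&=J_A(x_k-L^*v_k-Cx_k),\\
q_k&=J_M\big(v_k+L(x_k+2\lambda(p_k-x_k))-Ev_k\big),\\
z_{k+1}&=z_k+\rho_k(u_k-z_k),
\end{aligned}\tag{3.1}$$
where $\rho_k=\lambda$ for odd $k$ and $\rho_k=\lambda(1+\alpha)$ for even $k$. Any $z_1$ can be obtained by taking the two initial points equal.

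We use the notation
$$K=\lambda L,\qquad \mu=1-\lambda,\qquad \nu=2-\lambda,\qquad(\xi_k,\eta_k)=u_k-z_k.$$
Then $\|K\|^2=\kappa$, and (3.1) gives
$$a_k:=-\xi_k-L^*v_k-Cx_k\in Ap_k,\qquad b_k:=-\eta_k+Lx_k+2K\xi_k-Ev_k\in Mq_k.\tag{3.2}$$

Any solution $(x^\star,v^\star)$ can be moved to the origin. Replace $A,C,M,E$, respectively, by
$$A(\cdot+x^\star)+Cx^\star+L^*v^\star,\quad C(\cdot+x^\star)-Cx^\star,\quad M(\cdot+v^\star)+Ev^\star-Lx^\star,\quad E(\cdot+v^\star)-Ev^\star.$$
This translates the iterates and gives $0\in A0$, $0\in M0$, $C0=0$ and $E0=0$. We then call the problem *centered*. In the convex case we also arrange $f(0)=g(0)=0$, so that $f,g,f^*,g^*$ are nonnegative.

### 3.2. Convergence analysis

**Assumption 3.3.** Problem 3.1 is convex and $\alpha=0$.

**Lemma 3.4.** *Let Assumption 3.3 hold for a centered problem. Suppose that $\{z_k\}$ is bounded and $(\xi_k,\eta_k)\to0$. Then every weak sequential cluster point of $\{z_k\}$ is a solution, and*
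$$\langle Lx_k,v_k\rangle,\quad\langle Cx_k,x_k\rangle,\quad\langle Ev_k,v_k\rangle,\quad f(p_k),\quad f^*(a_k),\quad g^*(b_k)$$
*all tend to $0$.*

*Proof.* By (3.2),
$$\begin{aligned}
f(p_k)+f^*(a_k)+\langle Cx_k,x_k\rangle&=-\langle Lx_k,v_k\rangle+o(1),\\
g(q_k)+g^*(b_k)+\langle Ev_k,v_k\rangle&=\langle Lx_k,v_k\rangle+o(1).
\end{aligned}$$
All terms on the left are nonnegative, so adding the two equations gives the limits. Moreover,
$$(a_k+Cp_k+L^*q_k,\ b_k+Eq_k-Lp_k)\to0.$$
Proposition 2.1(b) and (c) give the claim about cluster points. ∎

In each proof below, we center the problem at an arbitrary solution and construct a nonnegative nonincreasing sequence $\{V_k\}$. We then verify the hypotheses of Lemma 3.4 and deduce that $V_k-\|z_k\|^2\to0$. The distance to each solution therefore converges, and Proposition 2.1(a) yields weak convergence. In one-step calculations we omit the index $k$ and mark the index $k+1$ by a prime.

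**Theorem 3.5.** *Let Assumption 3.3 hold and let $0<\lambda\le1$. Suppose that*
$$\lambda s<1,\qquad\lambda t<1,\qquad\kappa<(1-\lambda s)(1-\lambda t).\tag{3.3}$$
*Then Algorithm 3.2 converges weakly to a solution. If the forward terms vanish, $\kappa<1$ suffices.*

*Proof.* Put $d=p'-p$, $e=q'-q$, $u^*=(a,b)$, $c=(Cx,Ev)$, and
$$\varphi(p,q)=f(p)+g(q),\qquad Q(p,q)=\|p\|^2+\|q\|^2-2\langle Kp,q\rangle.$$
Equation (3.2) reads
$$p+a+Cx=x-L^*v,\qquad q+b+Ev=v+L(2x'-x).$$
Subtract $\mu$ times these equations from their versions at index $k+1$. Since $z'-\mu z=\lambda u$, we obtain
$$(d-K^*e,\ e-Kd)+(K^*q',-Kp')+({u^*}'-\mu u^*)+(c'-\mu c)=0.\tag{3.4}$$
The Fenchel–Young inequality and $\varphi,\varphi^*\ge0$ give
$$\langle {u^*}'-\mu u^*,u'\rangle\ge\lambda\varphi(u')+\varphi^*({u^*}')-\mu\varphi^*(u^*)\ge\mu\big(\varphi^*({u^*}')-\varphi^*(u^*)\big).$$
Set $U=Q(u)+2\mu\varphi^*(u^*)$. Taking the inner product of (3.4) with $2u'$ yields
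$$U'-U+Q(d,e)+2\langle c'-\mu c,u'\rangle\le0.\tag{3.5}$$

To estimate the last term, put
$$\Lambda=\operatorname{diag}\big(\tfrac1{2s},\tfrac1{2t}\big),\qquad y=z-\Lambda c,\qquad \varepsilon=\langle c,y\rangle,\qquad \delta=c'-\mu c.$$
Cocoercivity gives $\varepsilon\ge0$ and $\langle c'-c,y'-y\rangle\ge0$. Hence
$$\langle\delta,y'-\mu y\rangle=\mu\langle c'-c,y'-y\rangle+\lambda\varepsilon'-\lambda\mu\varepsilon\ge\lambda\mu(\varepsilon'-\varepsilon).$$
Since $\lambda u=y'-\mu y+\Lambda\delta$, it follows that
$$\begin{aligned}
2\langle\delta,u'\rangle&\ge2\mu(\varepsilon'-\varepsilon)+\tfrac2\lambda\langle\delta,\Lambda\delta\rangle+2\langle\delta,(d,e)\rangle\\
&\ge2\mu(\varepsilon'-\varepsilon)-\lambda s\|d\|^2-\lambda t\|e\|^2.
\end{aligned}$$
Thus $V=U+2\mu\varepsilon$ satisfies $V\ge(1-\sqrt\kappa)\|u\|^2$ and
$$V'+(1-\lambda s)\|d\|^2+(1-\lambda t)\|e\|^2-2\langle Kd,e\rangle\le V.$$
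By (3.3), the quadratic form in $(d,e)$ is coercive. So $\{u_k\}$ is bounded and $(d_k,e_k)\to0$. The relations
$$d=\xi'-\mu\xi,\qquad e=\eta'-\mu\eta\tag{3.6}$$
and $0\le\mu<1$ give $(\xi_k,\eta_k)\to0$, and hence $\{z_k\}$ is bounded. Since $0\le\varepsilon_k\le\langle c_k,z_k\rangle$, Lemma 3.4 gives $V_k-\|z_k\|^2\to0$. This proves weak convergence.

If the forward terms vanish, $s$ and $t$ may be taken arbitrarily small. ∎

**Remark 3.6.**

- With its constants read as cocoercivity constants, the stepsize condition of [11, Theorem 4.3] implies $(\tau\sum_i\sigma_i\|L_i\|^2)^{1/2}<1-\max\{s,t\}$. It therefore implies (3.3) for $\lambda\le1$. In contrast, (3.3) holds for arbitrary $\tau,\sigma_i$ once $\lambda$ is small.
- Without forward terms, (3.4) is a Bregman Chambolle–Pock iteration, as in [5], with the possibly nonsmooth kernels $\frac12\|\cdot\|^2+\mu f$ and $\frac12\|\cdot\|^2+\mu g$. Bregman distances of the nonsmooth objective were used in Lyapunov functions for relaxed forward-backward methods in [1].

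To pass beyond $\kappa=1$, we add inequalities between consecutive primal points, as is done for the unrelaxed method in [2].

**Theorem 3.7.** *Let Assumption 3.3 hold and let the forward terms vanish. If*
$$1-\frac1{\sqrt3}\le\lambda<2\qquad\text{and}\qquad\kappa<\frac43,$$
*then Algorithm 3.2 converges weakly to a solution.*

*Proof.* Put $S=(\xi'+\xi)/2$ and $D=(\xi'-\xi)/2$. The relations (3.6) hold for every $\lambda$, and (3.2) gives
$$a'-a=-(\xi'-\xi+K^*\eta).\tag{3.7}$$

*Case 1: $\lambda\le1$.* Here $\gamma:=\frac13-\mu^2\ge0$. The quadratic form
$$[y]:=\|y\|^2-\tfrac34\|Ky\|^2$$
is coercive on $\mathcal H$. By (3.5), (3.7) and $\langle a'-a,d\rangle\ge0$,
$$U'-U+R\le0,\qquad R:=Q(d,e)+\nu\langle\xi'-\xi+K^*\eta,d\rangle.\tag{3.8}$$
Put $X=K\xi$, $\chi=\eta-\frac{3\lambda}4X$, $\zeta=\eta-\frac32X$, and
$$\begin{aligned}
W&=\tfrac23\|\chi\|^2+\gamma\|\zeta\|^2\\
&=(1-\mu^2)\|\eta\|^2-(2-\mu-3\mu^2)\langle X,\eta\rangle+\tfrac{9-6\mu-15\mu^2}8\|X\|^2.
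\end{aligned}$$
Since $d=\lambda S+\nu D$, we have
$$\|d\|^2+\nu\langle\xi'-\xi,d\rangle=\lambda^2\|S\|^2+3\nu^2\|D\|^2+\lambda\nu(\|\xi'\|^2-\|\xi\|^2).$$
Split this part of $R$ according to $\|\cdot\|^2=[\,\cdot\,]+\frac34\|K\cdot\|^2$. The terms of $R$ that do not involve $[\,\cdot\,]$ form the left side of
$$\begin{aligned}
&\tfrac34\|X'-\mu X\|^2+\tfrac{3\nu}4\langle X'-X,X'-\mu X\rangle+\|\eta'-\mu\eta\|^2-\langle X'-\mu X,\,2\eta'-(1+3\mu)\eta\rangle\\
&\qquad=W'-W+\tfrac{3\gamma}8\|X'+X\|^2+\big\|\mu\eta'-\eta+X-\tfrac{1+3\mu}2X'\big\|^2.
\end{aligned}$$
This identity follows by comparing coefficients, using $\nu=1+\mu$. The vector in the last norm is $\mu\zeta'-\zeta-KS$. Therefore $V=U+\lambda\nu[\xi]+W$ satisfies
$$V'+\lambda^2[S]+3\nu^2[D]+\|\mu\zeta'-\zeta-KS\|^2\le V.\tag{3.9}$$

Using $\lambda a=-\lambda\xi-K^*q+K^*\eta$ and completing squares, we find
$$\begin{aligned}
V={}&2\mu\varphi^*(u^*)+\tfrac\lambda2\langle a,p\rangle+\|q-\tfrac34Kp\|^2+\tfrac13\|\chi-\tfrac34Kp\|^2\\
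&+\tfrac13\|\chi\|^2+\gamma\|\zeta\|^2+\big[p+\tfrac\lambda4\xi\big]+\big(\lambda\nu-\tfrac{\lambda^2}{16}\big)[\xi].
\end{aligned}$$
Every term is nonnegative, and the last coefficient is positive. Hence $\xi_k,p_k,q_k,\chi_k$ are bounded, and so are $\eta_k,\zeta_k,z_k$.

Summing (3.9) gives $\xi_k\to0$ and $\zeta_k-\mu\zeta_{k+1}\to0$. Thus $\limsup\|\zeta_k\|\le\mu\limsup\|\zeta_k\|$, so $\zeta_k\to0$ and $\eta_k\to0$. Lemma 3.4 now gives $V_k-\|z_k\|^2\to0$.

*Case 2: $1\le\lambda<2$.* Now $\mu\le0$. Put
$$h=3\lambda-2,\qquad F=f(p)-\langle a,\xi\rangle,\qquad Q_1(x,v)=\|x\|^2+\|v\|^2-2\langle Lx,v\rangle.$$
By (3.2), $a=-\xi-L^*q+L^*\eta$ and $b=-\eta+Lp+(1-2\mu)L\xi$. Therefore
$$0\le\langle a,p\rangle+\langle b,q\rangle=-\langle\xi,p\rangle-\langle\eta,q\rangle+\langle Lp,\eta\rangle+\langle L\xi,q\rangle-2\mu\langle\xi,L^*q\rangle.$$
Multiply by $2\lambda$, use $z'=z+\lambda(\xi,\eta)$, and substitute $L^*q=-a-\xi+L^*\eta$ in the last term. This gives
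$$0\le Q_1(z)-Q_1(z')-\lambda\nu Q_1(\xi,\eta)+4\lambda\mu\big(\langle a,\xi\rangle+\|\xi\|^2-\langle L\xi,\eta\rangle\big).\tag{3.10}$$
Next, use the two subgradient inequalities between $p$ and $p'$. With $\nu-h=4\mu$, (3.6) and (3.7), they give
$$\begin{aligned}
0&\le\nu\big(f(p')-f(p)-\langle a,d\rangle\big)+h\big(f(p)-f(p')+\langle a',d\rangle\big)\\
&=4\mu(F'-F)-4\lambda\mu\langle a,\xi\rangle-\langle\xi'-\xi+K^*\eta,\ \nu\xi'-h\mu\xi\rangle.
\end{aligned}\tag{3.11}$$
Let $r=\xi'-(3\lambda-1)\xi$. Adding (3.10) and (3.11) shows that $Q_1(z)-4\mu F$ decreases in one step by at least
$$\lambda\nu\|\eta\|^2+\nu\langle\eta,Kr\rangle+\nu\|\xi'\|^2+\lambda(3\lambda-4)\langle\xi',\xi\rangle+h\|\xi\|^2.$$
The last three terms sum to
$$\tfrac\nu{3\lambda}\|r\|^2+h\big(\lambda-\tfrac{\nu h}{3\lambda}\big)\|S\|^2+\big(\tfrac{\nu h}2+2\mu\big)(\|\xi'\|^2-\|\xi\|^2).$$
Define
$$V=Q_1(z)-4\mu F+\big(\tfrac{\nu h}2+2\mu\big)\|\xi\|^2.$$
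Since $\nu h=\lambda^2-4\mu^2\le\lambda^2$, we obtain
$$V'+\nu\Big(\lambda\|\eta\|^2+\langle\eta,Kr\rangle+\tfrac1{3\lambda}\|r\|^2\Big)+\tfrac{2\lambda h}3\|S\|^2\le V.\tag{3.12}$$
The form in parentheses is coercive because $\kappa<4/3$.

It remains to bound $V$ from below. Put $y=x-(h/\lambda)\xi$. Using $a=-\xi-L^*v$, we get
$$V=-4\mu f(p)+\nu\langle a,p\rangle+\|v\|^2-\langle Ky,v\rangle+\|x\|^2+\nu\langle x,\xi\rangle+\big(\lambda+\tfrac{\nu h}2\big)\|\xi\|^2.$$
Consequently,
$$V\ge\|v-\tfrac12Ky\|^2+\Big\{\|x\|^2+\nu\langle x,\xi\rangle+\big(\lambda+\tfrac{\nu h}2\big)\|\xi\|^2-\tfrac13\|y\|^2\Big\}.$$
The expression in braces is a quadratic form in $(x,\xi)$. Its matrix has first diagonal entry $2/3$ and determinant
$$\frac{\nu h(\nu^2-4\lambda\mu)}{12\lambda^2}>0.$$
Thus $V_k\ge0$ and $\{z_k\}$ is bounded. Summing (3.12) gives $\eta_k,r_k,S_k\to0$, and then $\xi_k=(2S_k-r_k)/(3\lambda)\to0$. Lemma 3.4 gives $V_k-\|z_k\|^2\to0$. ∎

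For $\lambda=1/2$ and $\alpha=0$ we have $2x_{k+1}-x_k=p_k$, so the extrapolation disappears. Theorem 3.7 then reads as follows.

**Corollary 3.8.** *Let $f\in\Gamma(\mathcal H)$, $g\in\Gamma(\mathcal G)$, and let $L:\mathcal H\to\mathcal G$ be bounded and linear. Suppose that $f(x)+\langle Lx,v\rangle-g(v)$ has a saddle point. If $\tau,\sigma>0$ and $\tau\sigma\|L\|^2<16/3$, then the averaged Arrow–Hurwicz iteration*
$$p_k=\operatorname{prox}_{\tau f}(x_k-\tau L^*v_k),\qquad q_k=\operatorname{prox}_{\sigma g}(v_k+\sigma Lp_k),$$
$$x_{k+1}=\tfrac12(x_k+p_k),\qquad v_{k+1}=\tfrac12(v_k+q_k)$$
*converges weakly to a saddle point.*

## 4. Counterexamples and sharpness of the conditions

All examples have $m=1$, no forward terms, and $L=\ell I$ with $\ell=\sqrt\kappa/\lambda$. We give them in the normalized form (3.1), with $B_1=M^{-1}$. Undoing the scaling produces an example for any prescribed $\tau,\sigma_1>0$. The origin is a solution in each case.

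### 4.1. Linear examples

**Theorem 4.1.** *Let $\lambda,\kappa>0$ and $\alpha\ge0$, with $\lambda\ne1$. There is an instance of Problem 3.1 with $\mathcal H=\mathcal G_1=\mathbb R^2$, skew linear operators $A$ and $B_1$, and a unique solution, on which Algorithm 3.2 has an unbounded orbit.*

*Proof.* Let $A$ and $M$ both be multiplication by $ir$ on $\mathbb C$, where $r>0$. For $r\ne\ell$, the origin is the only solution. By (3.1),
$$(1+ir)\xi=-irx-\ell v,\qquad(1+ir)\eta=-irv+\ell x+2\lambda\ell\xi.$$
The eigenvalues $\vartheta$ of the complex linear map $(x,v)\mapsto(\xi,\eta)$ are the roots of
$$\big((1+ir)\vartheta+ir\big)^2+\ell^2(1+2\lambda\vartheta)=0.\tag{4.1}$$
At $r=\ell$, the root $\vartheta=0$ is simple. Implicit differentiation there gives
$$\frac{d\vartheta}{dr}=\frac1{(\lambda-1)\ell+i}.$$
This has nonzero real part because $\lambda\ne1$. Hence some $r\ne\ell$ near $\ell$ gives a root with $\operatorname{Re}\vartheta>0$. Starting from a corresponding eigenvector, we obtain $z_{k+1}=(1+\rho_k\vartheta)z_k$, where
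$$|1+\rho_k\vartheta|\ge1+\lambda\operatorname{Re}\vartheta>1.\qquad∎$$

**Remark 4.2.** Take $\ell<1$. Since the forward terms vanish, the hypotheses of [11, Theorem 4.3] then admit every $\lambda\in(0,2)$ and $\alpha\in[0,1)$. That theorem therefore fails, as printed, for every $\lambda\ne1$ in this interval. The reformulation [11, (4.13)] requires $2p_k-\bar x_k$ in place of $2x_{k+1}-\bar x_k$. Theorem 4.1 also shows that convexity cannot be dropped from Theorems 3.5 and 3.7 when $\lambda\ne1$.

The next example is standard for $\lambda=1$ and $\alpha=0$; see [2, 13].

**Proposition 4.3.** *Let $\lambda>0$, $\alpha\ge0$ and*
$$\kappa\ge1+\frac1{(1+\alpha)(3+\alpha)}.\tag{4.2}$$
*On the convex problem with $\mathcal H=\mathcal G_1=\mathbb R$ and $A=M=0$, Algorithm 3.2 has an orbit that does not converge to a solution. In particular, the bounds $4/3$ in Theorem 3.7 and $16/3$ in Corollary 3.8 are sharp, and equality is not allowed.*

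*Proof.* The origin is the only solution. By (4.1) with $r=0$, there is a real eigenvalue $\vartheta$ with
$$y:=\lambda\vartheta=-\kappa-\sqrt{\kappa^2-\kappa}.$$
This number decreases with $\kappa$, and it equals $-(2+\alpha)/(1+\alpha)$ when (4.2) is an equality. Along an eigenvector, two steps multiply $z_k$ by
$$(1+y)(1+(1+\alpha)y)=1+y\big(2+\alpha+(1+\alpha)y\big)\ge1.\qquad∎$$

### 4.2. Periodic orbits on polytopes

For $\alpha=0$, the preceding example suggests the threshold $4/3$ for every $\lambda$. Constraints change the answer when $\lambda$ is small. Our constructions use cycles on roots of unity, a device applied to the heavy-ball method in [8]. The first couples a slow rotation with an oscillation of period two. The second visits each vertex of a polygon twice.

**Theorem 4.4.** *Suppose that one of the following holds:*

(i) *$\alpha=0$, $\kappa>1$ and $\mathcal H=\mathcal G_1=\mathbb R^3$;*

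(ii) *$\alpha>0$, $\kappa>0$ and $\mathcal H=\mathcal G_1=\mathbb R^2$.*

*Then there exist $\lambda_0>0$ and polytopes $X,Y$ containing the origin with the following property. For every $\lambda\in(0,\lambda_0)$, iteration (3.1) with $A=N_X$, $M=N_Y$ and $L=(\sqrt\kappa/\lambda)I$ has a periodic orbit whose even terms are not constant.*

*Proof.* Write $K=\sqrt\kappa$, $\omega=2\pi/n$ and $w=e^{i\omega}$, where the even integer $n$ will be chosen large. Constants in $O(\cdot)$ depend only on $\kappa$ and $\alpha$.

In both cases we prescribe periodic sequences $p_k,q_k$ that have mean zero and do not depend on $\lambda$. Let $X$ and $Y$ be their convex hulls. We then give periodic sequences $x_k,v_k$ satisfying the last line of (3.1), and define $a_k,b_k$ by the formulas in (3.2). These sequences form an orbit as soon as
$$a_k\in N_X(p_k),\qquad b_k\in N_Y(q_k).\tag{4.3}$$
For fixed $n$, this is a finite system of inequalities. It suffices to show that the limits of $a_k,b_k$ as $\lambda\downarrow0$ satisfy the nontrivial ones strictly.

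(i) Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Put $\delta=\omega^{3/2}$, $q=-ie^{i(\omega-\delta)}$, and
$$p_k=\big(w^k,(-1)^k\sqrt\delta\big),\qquad q_k=\big(qw^k,(-1)^k\sqrt\delta\big),$$
$$x_k=\lambda\Big(\frac{w^k}{w-\mu},-\frac{(-1)^k\sqrt\delta}{1+\mu}\Big),\qquad v_k=\lambda\Big(\frac{qw^k}{w-\mu},-\frac{(-1)^k\sqrt\delta}{1+\mu}\Big).$$
Then $z_{k+1}=\mu z_k+\lambda u_k$. As $\lambda\downarrow0$,
$$a_k\to\big(aw^k,(\tfrac K2-1)(-1)^k\sqrt\delta\big),\qquad b_k\to\big(bw^k,(\tfrac{3K}2-1)(-1)^k\sqrt\delta\big),$$
where $a=-1-Kq/(w-1)$ and $b=-q+K(2w-1)/(w-1)$. Let $o_j$ be $1$ for odd $j$ and $0$ for even $j$. In the limit,
$$\begin{aligned}
\langle a_k,p_k-p_{k+j}\rangle&=\phi_1(j)+(K-2)\delta o_j,&\phi_1(j)&=\operatorname{Re}\big(\bar a(1-w^j)\big),\\
\langle b_k,q_k-q_{k+j}\rangle&=\phi_2(j)+(3K-2)\delta o_j,&\phi_2(j)&=\operatorname{Re}\big(\bar bq(1-w^j)\big).
\end{aligned}\tag{4.4}$$
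We must show that both inner products are positive for $1\le j\le n-1$.

With $c=1-\cos\omega$, direct calculation gives
$$\begin{aligned}
\phi_1(1)&=K\sin\delta-c=K\delta+O(\omega^2),\\
\phi_2(1)&=K\big(2\sin(\omega-\delta)-\sin(2\omega-\delta)\big)-c=-K\delta+O(\omega^2),\\
\phi_1(-1)&=K\sin(\omega-\delta)-c=K\omega+O(\delta),\\
\phi_2(-1)&=K\big(2\sin\delta+\sin(\omega-\delta)\big)-c=K\omega+O(\delta).
\end{aligned}$$
For $j=1$, both inner products in (4.4) equal $2(K-1)\delta+O(\omega^2)$. This is positive for large $n$ because $K>1$.

Each $\phi_l$, $l=1,2$, is a linear combination of $1-\cos j\omega$ and $\sin j\omega$. It is therefore determined by its values at $j=\pm1$:
$$\phi_l(j)=\phi_l(1)s_+(j)+\phi_l(-1)s_-(j),\qquad s_\pm(j)=\frac{\sin(j\omega/2)\sin((j\pm1)\omega/2)}{\sin(\omega/2)\sin\omega}.$$
Let $2\le j\le n-1$. The numerator of $s_-(j)$ equals $\frac12\big(\cos\frac\omega2-\cos((j-\frac12)\omega)\big)$, so $s_-(j)\ge s_-(2)=1$. Also,
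$$0\le\sin\tfrac{(j+1)\omega}2\le\sin\tfrac{(j-1)\omega}2+2\sin\tfrac\omega2\le3\sin\tfrac{(j-1)\omega}2,$$
so $0\le s_+(j)\le3s_-(j)$. Both inner products in (4.4) are thus at least $s_-(j)(K\omega-O(\delta))$, uniformly in $j$. This is positive for large $n$.

(ii) Put $T=2+\alpha$, $q=-ie^{i\omega/T}$, and
$$r=(1-\lambda)(1-\lambda(1+\alpha)),\qquad c=\frac{1-r}{w-r}.$$
For $j\ge0$, define
$$p_{2j+1}=p_{2j+2}=w^j,\qquad x_{2j+1}=cw^j,\qquad x_{2j+2}=(\mu c+\lambda)w^j,$$
and let $q_k=qp_k$ and $v_k=qx_k$. The last line of (3.1) holds because $cw-1=r(c-1)$.

The sets $X$ and $Y$ are regular $n$-gons. Hence (4.3) holds if the arguments of $a_k/p_k$ and $b_k/q_k$ lie in $(-\omega/2,\omega/2)$. Let $l=0$ for odd $k$ and $l=1$ for even $k$. As $\lambda\downarrow0$, we have $x_k/(\lambda p_k)\to T/(w-1)+l$. Since $i/(w-1)=\frac12(\cot\frac\omega2-i)$, it follows that
$$\begin{aligned}
a_k/p_k&\to Ke^{i\omega/T}\big(\tfrac T2\cot\tfrac\omega2+i(l-\tfrac T2)\big)-1,\\
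b_k/q_k&\to Ke^{-i\omega/T}\big(\tfrac T2\cot\tfrac\omega2+i(l+2-\tfrac T2)\big)-1.
\end{aligned}$$
Both limits have real part $KT/\omega+O(1)$ and imaginary part $K(l+1-T/2)+O(\omega^2)$. Their arguments are therefore
$$\Big(\frac{l+1}T-\frac12\Big)\omega+O(\omega^2).$$
Because $\alpha>0$, we have $0<l+1<T$. So the arguments lie in $(-\omega/2,\omega/2)$ for large $n$.

Finally, $(\mu c+\lambda)/\lambda\to T/(w-1)+1\ne0$, so the even terms are not constant for small $\lambda$. ∎

## 5. Conclusions

For $\lambda\ne1$, relaxing the primal variable before the dual step destroys the convergence guarantee for general monotone inclusions. On solvable convex problems without forward terms or inertia, the exact stepsize range is $\kappa<4/3$ for $1-1/\sqrt3\le\lambda<2$. On the same problems, the largest $c$ such that $\kappa<c$ guarantees convergence for all $\lambda\in(0,1]$ is $1$ when $\alpha=0$. No positive $c$ has this property when $\alpha>0$.

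Two questions are not settled here. For $\alpha=0$ and a fixed $\lambda<1-1/\sqrt3$, we only place the threshold between $1$ and $4/3$, with limit $1$ as $\lambda\downarrow0$. For $\alpha>0$ and $\lambda\ne1$, we give obstructions but no sufficient condition.

## References

[1] B. Abbas and H. Attouch, *Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator*, Optimization **64** (2015), 2223–2252.

[2] S. Banert, M. Upadhyaya and P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Second Edition, Springer, 2017.

[4] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vis. **40** (2011), 120–145.

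[5] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Math. Program. **159** (2016), 253–287.

[6] X. Chang and J. Yang, *A golden ratio primal-dual algorithm for structured convex optimization*, J. Sci. Comput. **87** (2021), article 47.

[7] L. Condat, *A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms*, J. Optim. Theory Appl. **158** (2013), 460–479.

[8] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[9] B. He, S. Xu and X. Yuan, *On convergence of the Arrow–Hurwicz method for saddle point problems*, J. Math. Imaging Vis. **64** (2022), 662–671.

[10] F. Iutzeler and J. M. Hendrickx, *A generic online acceleration scheme for optimization algorithms via relaxation and inertia*, Optim. Methods Softw. **34** (2019), 383–405.

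[11] S. Matsushita, *Convergence analysis of an alternated inertial three-operator splitting algorithm with applications to optimal control problems*, Linear Nonlinear Anal. **9** (2023), 39–64.

[12] B. C. Vũ, *A splitting algorithm for dual monotone inclusions involving cocoercive operators*, Adv. Comput. Math. **38** (2013), 667–681.

[13] M. Yan and Y. Li, *On the improved conditions for some primal-dual algorithms*, J. Sci. Comput. **99** (2024), article 74.
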